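\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textbf{#1}\enspace\ignorespaces}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\title{How Many Trials Does It Take to Tune\\the Heavy-Ball Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Can a hyperparameter search escape the lower bounds for predetermined
Heavy-Ball schedules? Those bounds design an objective against one schedule,
whereas a search runs $M$ schedules and keeps the best result. We show that
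for any $M$ schedules of length $T$, with nonnegative step sizes and momenta
in $[0,1)$ or, more generally, with bounded momentum products, there is one
convex $1$-smooth objective on which every schedule ends with
\[
f(x_T)-f^\star\ge\frac{\|x_0-x^\star\|^2}{T^{s+o(1)}(\log 2M)^{2-s}},
\qquad s=\log_2(1+\sqrt2).
\]
Hence $\exp(T^{o(1)})$ trials do not improve the Silver exponent $s$.
For $s<\alpha<4/3$, a stretched-exponential number of trials is necessary
and sufficient for the rate $T^{-\alpha}$ in the larger class. The lower
bound rests on a trade-off whose exponent we determine exactly: among
schedules with rate $T^{-\alpha}$ on quadratics, $s<\alpha<2$, the least
worst-case error on smooth convex functions is
$\exp(T^{(\alpha-s)/(2-s)+o(1)})$.
\end{abstract}

\section{Introduction}
\citet{mazhang} prove that no predetermined schedule gives the Heavy-Ball
method of \citet{polyak} the rate $O(T^{-2})$ on smooth convex functions.
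Their hard instance is a chain of Huber functions whose offsets are computed
from the exact trajectory of the schedule. Nothing in that construction
makes it hard for a second schedule.

Momentum methods are seldom run with a single schedule, however. One tries
many and keeps the best. We therefore ask how many trials are needed before
this practice improves the worst-case rate. Placing $M$ hard instances in
orthogonal subspaces loses a factor $M$, so the bound of Ma and Zhang says
nothing beyond the classical $\Omega(T^{-2})$ once $M\ge T^{0.39}$.
At the other extreme, the randomized schedules of \citet{hezhang} show
that an unlimited search reaches $O(T^{-3/2})$ if momenta may exceed one.

We show that, up to a factor $T^{o(1)}$, a search gains at most a power of
$\log M$ over one run of the Silver schedule. The reason is a dichotomy.
A schedule that is polynomially faster than Silver on one particular
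quadratic must have a stretched-exponentially large error on some smooth
convex function. A tiny copy of that function is then enough to defeat it,
and the initial distance has room for very many tiny copies. The quadratic
defeats all the other schedules at once.

\subsection{Related work}
\paragraph{One predetermined schedule.}
The Silver schedule gives gradient descent the rate $O(T^{-s})$, with
$s=1.2715\ldots$ \citep{silver}. After the lower bounds of \citet{machen}
and \citet{jung}, this exponent was proved optimal by \citet{yeliu}, and the
rate itself by \citet{jeong}. With momentum, the best general lower bound we
know in the literature is $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ \citep{mazhang}.
The case $M=1$ of our theorem improves this exponent, but our subject is the
dependence on $M$.

\paragraph{Randomized schedules.}
\citet{hezhang} obtain expected rates $O(T^{-4/3})$ and $O(T^{-3/2})$, using
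fresh continuous randomness at each update and unbounded momenta.
Randomized step sizes that beat the Silver exponent are reported in
\citet{randgd}. Our lower bound shows that any such gain needs polynomially
many random bits in the class considered here. Our upper bound uses the
interpolation and potential of He and Zhang with a different sampling rule.

\paragraph{Quadratic and general objectives.}
Constant parameters tuned for quadratics can cycle on other strongly convex
functions \citep{lessard}, and \citet{goujaud} show that every constant
tuning is slow on quadratics or cycles. Theorem~\ref{thm:dichotomy} is a
quantitative counterpart for time-varying schedules.

\paragraph{Checkpoint chains.}
We take Huber links and the extremal selection argument from \citet{jung},
and memory multipliers, terminal weights and retention from \citet{mazhang}.
Bending the trajectory between checkpoints and switching off the preceding
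link are ideas of \citet{yeliu} for gradient descent. \citet{jeong} also pass
from a count of long steps to a quadratic test. The amplifier of
Section~\ref{sec:memory}, the bent link under momentum, and the use of
exponentially large errors are what we add.

\section{Main results}
\subsection{Setting and best-of-$M$ error}
For $T\ge2$ and a schedule $(\eta,\beta)$, the iteration is
\[
x_{-1}=x_0,\qquad
x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\quad 0\le t<T.
\]
The schedule is \emph{admissible} if $\eta_t,\beta_t\ge0$ and
$\beta_\tau\beta_{\tau+1}\cdots\beta_t\le4$ for all $\tau\le t$.
This includes all momenta in $[0,1]$.
An \emph{instance} is a convex $1$-smooth function $f$ on some $\mathbb R^d$
and a point $x_0$ within distance one of a minimizer $x^\star$.
The \emph{error} is $f(x_T)-f^\star$, and $R_T(\eta,\beta)$ is its supremum
over instances. The best guarantee available from $M$ trials is
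\[
\mathcal R_T(M)=\inf_{|\mathcal S|\le M}\ \sup_{(f,x_0)}\
\min_{(\eta,\beta)\in\mathcal S}\bigl[f(x_T)-f^\star\bigr],
\]
where $\mathcal S$ ranges over nonempty sets of admissible schedules.
Each trial receives the full $T$ updates.

\subsection{Main theorems}
\begin{theorem}[Lower bound for tuning]\label{thm:main}
For every $\delta>0$ there is $c>0$ such that, for all $T\ge2$ and $M\ge1$,
\begin{equation}\label{eq:main}
\mathcal R_T(M)\ge c\,T^{-s-\delta}(\log 2M)^{-(2-s)}.
\end{equation}
\end{theorem}
Since one instance defeats all $M$ schedules, the way the winner is chosen
does not matter. The bound holds with probability one for schedules
generated from $\log_2M$ random bits. It also holds for adaptive rules that
use $\log_2M$ bits of information about $f$. For example, a rule that
restarts a fixed schedule at most $k$ times, by any criterion, chooses among
at most $(T+1)^k$ schedules.

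\begin{theorem}[Quadratic speed versus convex error]\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[(a)] There is a quadratic instance, depending only on $(\delta,T,M)$,
on which every admissible schedule with $R_T(\eta,\beta)\le M$ has error at
least $c_\delta T^{-s-\delta}(\log 2M)^{-(2-s)}$.
\item[(b)] For each integer $1\le N\le T/4$ there is an admissible schedule
with $R_T\le T^{CN}$ and error at most $CT^{-s}N^{-(2-s)}$ on every quadratic
instance. Here $C$ is absolute.
\end{enumerate}
\end{theorem}
Together, the two parts give the trade-off stated in the abstract.

\begin{theorem}[A search that beats Silver]\label{thm:upper}
Fix $s<\alpha<4/3$. For large $T$, we have $\mathcal R_T(M)\le T^{-\alpha}$
for some $M$ with $\log M=O(T^{3(\alpha-1)}\log^3T)$.
\end{theorem}

\begin{corollary}[Number of trials]\label{cor:trials}
For $s<\alpha<4/3$, the least $M$ with $\mathcal R_T(M)\le T^{-\alpha}$
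satisfies
\[
T^{(\alpha-s)/(2-s)-o(1)}\le\log M\le T^{3(\alpha-1)+o(1)}.
\]
Both exponents lie strictly between zero and one.
\end{corollary}

\subsection{Proof roadmap}
Most of the work is in Theorem~\ref{thm:dichotomy}(a).
Section~\ref{sec:chains} shows that gains in velocity obtained on disjoint
time intervals multiply, so the hypothesis $R_T\le M$ is a budget for them.
Section~\ref{sec:memory} uses the budget to cut the schedule into
$O(\log 2M)$ segments with short memory. Section~\ref{sec:weights} bounds
the weights within these segments. Section~\ref{sec:quadratic} concludes
that, at low curvature, the schedule does no better than a polynomial of
degree $O(\log 2M\log T)$. Section~\ref{sec:upper} proves
Theorem~\ref{thm:upper}. Three lemmas are proved in the appendices.

\section{Launch chains and the gain budget}\label{sec:chains}
Until Section~\ref{sec:quadratic}, fix $0<\delta<1$ and an admissible
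schedule with $R_T\le M$. Constants may depend on $\delta$. Assume that $T$
is large and that $N=\lceil\log 2M\rceil\le T$.

We make two normalizations. First, the error is continuous in the schedule,
uniformly over instances, because $\|\nabla f(x)\|\le\|x-x^\star\|$.
We may thus assume that all $\eta_t,\beta_t$ are positive and $R_T\le2M$.
Second, our objectives will be $L_0$-smooth for a constant $L_0$.
Running $\eta/L_0$ on $f$ is the same as running $\eta$ on $f/L_0$, so we
replace $\eta$ by $\eta/L_0$. The error is then at most $2L_0M$ on every
$L_0$-smooth convex objective with initial distance at most one.

\subsection{Kicks, drifts, and gates}
Define the \emph{drift} $b_t=\beta_1\cdots\beta_t$ and the \emph{kick}
$a_t=\eta_t/b_t$. The iteration becomes
\[
p_0=0,\qquad p_{t+1}=p_t-a_t\nabla f(x_t),\qquad x_{t+1}=x_t+b_tp_{t+1},
\]
and $b_t\le4b_\tau$ for $\tau\le t$. We call $x_t$ \emph{query} $t$,
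$-\nabla f(x_t)$ the \emph{force}, and $x_{t+1}-x_t$ the \emph{velocity}
at update $t$. For a horizon $T'\le T$, put
\begin{gather*}
r_t=\sum_{t\le u<T'}b_u,\qquad m_t=\frac{r_t}{b_t}\in[1,4T],\qquad
h_t=\eta_tm_t,\\
\zeta_{w,u}=1-\frac{r_u}{r_w},\qquad W(\tau,t)=\sum_{\tau<u<t}h_u.
\end{gather*}
Here $m_t$, $h_t$ and $1-\zeta_{w,u}$ are the memory multiplier, terminal
weight and retention of \citet{mazhang}. A coordinate with velocity $q$ at
update $\tau$ and subsequent forces $F_w$ satisfies, for $\tau<u\le T'$,
\begin{equation}\label{eq:motion}
x(u)-x(\tau)=m_\tau q\,\zeta_{\tau,u}+\sum_{\tau<w<u}h_w\zeta_{w,u}F_w,
\qquad \zeta_{w,u}\le\zeta_{\tau,u},\quad m_\tau\zeta_{\tau,u}\ge1.
\end{equation}

A unit force applied from rest on $(\tau,t]$ produces the velocity
$V(\tau,t)=b_t\sum_{\tau<u\le t}a_u$. Starting from $\tau=-1$, call the first
$t>\tau$ with $V(\tau,t)\ge1$ a \emph{gate}, set $\tau=t$, and repeat.
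Every other update has $\eta_u<1$, and any two gates $\tau<t$ satisfy
\[
V(\tau,t)\ge\bar\eta_t:=\max\{1,\eta_t\}.
\]
The \emph{gap} between consecutive gates $u<u'$ is $m_u+W(u,u')\ge1$.
Let $G(\tau,t)$ be the sum of the gaps between gates $\tau$ and $t$.

\subsection{Launches and links}
Let $\eps\le1/8$ be a positive constant, fixed in Appendix~\ref{app:bent}.
A \emph{launch} at $\tau$ with velocity $q>0$ is a smooth convex objective
$f\ge0$, run from $x_0=0$, with a zero $x^\star$ in the unit ball and a
distinguished \emph{frontier} coordinate $x$. We require that
\begin{itemize}
\item $x(u)\le x(\tau)$ for $u\le\tau$, and $x(\tau+1)=x(\tau)+q$;
\item $f$ does not depend on $x$ in the region $x\ge x(\tau)+\eps q$;
\item the frontier coordinate of $x^\star$ is at most $x(\tau)+\eps q$.
\end{itemize}
To \emph{extend} a launch, we add a nonnegative convex $L_0/2$-smooth
function of $x$ and of fresh coordinates. It must vanish when
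$x\le x(\tau)+\eps q$ and the fresh coordinates are zero. This preserves
$x^\star$ and all updates through $\tau$. The next frontier is a fresh
coordinate, so each coordinate occurs in at most two terms and the sum is
$L_0$-smooth.

\begin{lemma}[Rounding]\label{lem:round}
Take a launch at $\tau$ and $\Gamma>0$. Measure $x$ from $x(\tau)$ and all
lengths in units of $\Gamma$, so the velocity is $Q=q/\Gamma$. Prescribe
forces on $(x,y,z)$ at the updates in $(\tau,t]$, where $y,z$ are fresh.
Suppose that the forces on $y$ are nonnegative, that $x\ge\eps Q$ at these
queries, and that the velocity of $y$ at $t$ is at least $1/2$.
Suppose also that some convex $2$-Lipschitz $\Phi\ge0$ is nonincreasing in
$y$, vanishes within $\eps/4$ of the ray $\{(x,0,0):x\le\eps Q\}$, and has
$-\nabla\Phi$ equal to the prescribed force within $\eps/4$ of each query.
Then the launch extends to one at $t$, with frontier $y$ and the prescribed
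forces.
\end{lemma}
\begin{proof}
Replace $y$ by $\min\{y,y(t)+\eps/4\}$, which preserves convexity.
Convolve with a smooth even probability density supported in the ball of
radius $\eps/4$. The result $\widetilde\Phi$ is $O(1/\eps)$-smooth, vanishes
on the ray, has the prescribed gradients, and does not depend on $y$ for
$y\ge y(t)+\eps/2$. Add $\Gamma^2\widetilde\Phi(\cdot/\Gamma)$.
The old objective exerts no force on $x$ while $x\ge\eps Q$.
\end{proof}
We take $L_0$ to be a large absolute multiple of $1/\eps$.
A first launch exists at the first gate $t$. Indeed, a unit force moves a
coordinate to $x(t)\le T$. Smoothing $(x(t)+\eps/4-x)_+$ as above and taking
$\Gamma=1/(T+1)$ gives a launch with velocity at least $\bar\eta_t/(T+1)$.

For gates $\tau<t<T'$, call $U$ a \emph{cost} of $(\tau,t)$ if every launch at
$\tau$ with velocity $q$ extends to a launch at $t$ with velocity at least
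$\bar\eta_tm_\tau q/U$. Since $\bar\eta_um_u\ge h_u$, costs $U$ of $(\tau,u)$
and $U'$ of $(u,t)$ give the cost $UU'/h_u$ of $(\tau,t)$.

\begin{lemma}[Straight link]\label{lem:straight}
The number $U=4(m_\tau+W(\tau,t))$ is a cost of $(\tau,t)$. For $t=T'=T$,
a launch at $\tau$ extends to an objective with error at least
$(m_\tau q/U)^2$.
\end{lemma}
\begin{proof}
Take $\Gamma=m_\tau q/U$, so $Q\ge4$. Use the force $(-1,1,0)$ and
$\Phi=(x-y-2\eps Q)_+$. By \eqref{eq:motion}, at each query $u\in(\tau,t]$,
\[
x\ge x-y\ge\bigl(m_\tau Q-2W(\tau,t)\bigr)\zeta_{\tau,u}\ge Q/2.
\]
Thus $\Phi\ge1$ there, and Lemma~\ref{lem:round} gives velocity
$\Gamma V(\tau,t)$. For $t=T$, smooth $\Phi$ without capping $y$.
The added term is then at least $\Gamma^2$ at $x_T$.
\end{proof}

\subsection{Checkpoint selection}
Consider a list $g_0,h_1,g_1,\ldots,h_L,g_L$ with $g_i>0$ and $h_i\ge0$.
Deleting the entries $h_i$ with $i\in S$ leaves $|S|+1$ runs.
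Let $\Pi_S$ be the product of their sums.
\begin{lemma}[Selection]\label{lem:select}
For $\kappa\ge1$ and $\mu=s+\kappa-1$,
\[
\min_S\frac{\kappa^{|S|}\,\Pi_S}{\prod_{i\in S}h_i}
\le\Bigl(\sum_ig_i^{1/\mu}\Bigr)^\mu.
\]
For $\kappa=4$, the right side is at most $(L+1)^4\sum_ig_i$.
\end{lemma}
The proof is in Appendix~\ref{app:select}.

\begin{proposition}[Gain budget]\label{prop:budget}
Let $\tau_1\le t_1<\cdots<\tau_j\le t_j$ be gates. Suppose that each launch at
$\tau_i$ extends to one at $t_i$ with its velocity multiplied by at least
$\gamma_i$. Then, for a constant $C_0$,
\[
\prod_{i=1}^j\gamma_i\,\bar\eta_{\tau_i}\le T^{C_0(j+1)}M.
\]
\end{proposition}
\begin{proof}
Use the horizon $T$. The gaps, including a last one ending at $T$, sum to at
most $4T^2$. Apply Lemma~\ref{lem:select} with $\kappa=4$ to the gaps and the
intermediate gate weights, and place straight links between the selected
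gates. Every pair of gates then has cost $16T^6$. Likewise, any launch at a
gate yields error at least $(q/(16T^6))^2$. Start from the first launch,
connect the $j$ intervals in this way, and compare the final error with
$2L_0M$.
\end{proof}

\section{The budget forces short memory}\label{sec:memory}
An interval of updates is \emph{steady} if its drifts differ by a factor of
at most $8$. There is little damping on such an interval, and a suitable
convex wall can pump energy into the iterates.

\begin{lemma}[Amplifier]\label{lem:amp}
If a steady interval contains at least $C\log^2T$ gates, for a large constant
$C$, then each launch at its first gate extends to a launch at a fixed later
gate of the interval, with velocity multiplied by at least $T^{C_0+1}$.
\end{lemma}
Appendix~\ref{app:amp} constructs the wall.

\begin{proposition}[Segments]\label{prop:segments}
The updates split into $O(N)$ consecutive segments of length at most
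$n=\lceil T/N\rceil$ with the following properties. In each segment, take its
end as the horizon. Then each \emph{level}
$I_i=\{t:2^i\le r_t<2^{i+1}\}$ of the segment has $O(\log^3T)$ gates, and
\begin{equation}\label{eq:gaps}
\sum_{\text{gates}}m_t+\sum_{\text{other updates}}h_t
\le G_\star:=Cn\log^3T.
\end{equation}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:budget}, at most $O(N)$ disjoint intervals satisfy
the hypothesis of Lemma~\ref{lem:amp}. Choose one that ends first, make its
last update a singleton segment, and repeat to the right of it. No resulting
segment contains such an interval. At most $N$ more cuts bound the lengths.

Within a level, the drifts $b_t=r_t/m_t$ differ by a factor of at most $8T$.
Start a new piece whenever the drift falls below half the first drift of the
current piece. There are $O(\log T)$ pieces, and admissibility makes each
steady. This bounds the number of gates.

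For $t\in I_i$, let $t'$ be the first time with $r_{t'}<r_t/2$. Then
$r_t/2<4b_t(t'-t)$, so $m_t\le8(|I_i|+|I_{i-1}|)$. Therefore
$\sum_i\max_{I_i}m_t\le16n$. A run $[u,u']$ without gates in one level has
weight at most $2r_{u'}\sum_{w=u}^{u'}a_w<2m_{u'}$. Each level has
$O(\log^3T)$ gates and maximal runs, which gives \eqref{eq:gaps}.
\end{proof}
From now on, $m_t$ and $h_t$ refer to the segment containing $t$.

\section{Bent links and the weight bound}\label{sec:weights}
The Silver exponent requires links with $\kappa$ close to one.
Short memory makes them available.

\begin{lemma}[Bent link]\label{lem:bent}
There is $\Lambda=(\log T)^{O(1)}$, with $\Lambda\ge8$, such that any gates
$\tau<t$ in one segment have cost
$(1+\delta)\bigl(W(\tau,t)+\Lambda G(\tau,t)\bigr)$.
\end{lemma}
This is proved in Appendix~\ref{app:bent}. Apply Lemma~\ref{lem:select} with
$\kappa=1+\delta$ and all gaps multiplied by $2\Lambda$. Since the gaps are
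at least one, we obtain the cost
\begin{equation}\label{eq:cost}
4\Lambda\,G(\tau,t)^{s+\delta}
\end{equation}
for $(\tau,t)$. Put $U_\star=4\Lambda G_\star^{s+\delta}$.
This number does not depend on the schedule.

\begin{proposition}[Weight bound]\label{prop:weights}
We have $\sum_{t<T}\log(1+h_t/U_\star)\le CN\log T$.
\end{proposition}
\begin{proof}
Fix a segment. Updates other than gates contribute at most one, by
\eqref{eq:gaps}. The first gate $\tau$, if any, contributes at most
$\log(5T\bar\eta_\tau)$. Let $y_1\ge y_2\ge\cdots$ be the values of
$h_t/U_\star$ at the remaining gates, and set
\[
\gamma=\max_{j\ge0}\ \prod_{i=1}^j\bigl(y_i\,j^{s+\delta}\bigr)\ge1.
\]
From $\tau$, visit the $j$ heaviest of these gates in chronological order.
By \eqref{eq:cost} and the AM--GM inequality, the product of the $j$ costs is
at most $(U_\star j^{-s-\delta})^j$. The best $j$ thus multiplies $m_tq$ by at
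least $\gamma$, and the velocity by at least $\gamma/(4T)$.

For $j\ge\log_2\gamma$ we have $y_j\le2j^{-s}$, which is summable.
Also $\prod_{y_i>1}y_i\le\gamma$. Using
$1+y_i\le2\max\{1,y_i\}$ for $i<\log_2\gamma$ gives
$\sum_i\log(1+y_i)\le2\log\gamma+C$.
Sum over the $O(N)$ segments and apply Proposition~\ref{prop:budget}.
\end{proof}

\section{One quadratic and the main theorem}\label{sec:quadratic}
On a quadratic with Hessian $H$, we have
$x_T-x^\star=P(H)(x_0-x^\star)$ for a polynomial with $P(0)=1$.
We use the classical bound of \citet[Theorem~2.1.7]{nesterov}.
For each $K\ge1$ and $0<\lambda_\star\le1$, there is a quadratic instance
with spectrum in $[0,\lambda_\star]$ on which every polynomial of degree at
most $K$ with value one at zero gives error at least
$3\lambda_\star/(32(K+1)^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(a)]
If $T$ is bounded or $N>T$, use $K=T$ and $\lambda_\star=1$.
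Otherwise make the normalizations of Section~\ref{sec:chains} and put
$\lambda_\star=1/U_\star$.

\proofstep{1. Bound the polynomial at a negative argument.}
Run the schedule on $-\lambda_\star x^2/2$ from $x_0=1$. The iterates
increase, so $x_\tau-x_{\tau-1}\le x_\tau$. From the first update $\tau$ of a
segment up to its horizon,
\[
x_t\le(1+4T)x_\tau+\lambda_\star\sum_{\tau\le u<t}h_ux_u,
\quad\text{hence}\quad
x_t\le(1+4T)x_\tau\prod_{\tau\le u<t}(1+\lambda_\star h_u).
\]
Proposition~\ref{prop:weights} gives $\log_2P(-\lambda_\star)\le K-1$ for an
integer $K=O(N\log T)$ that does not depend on the schedule.

\proofstep{2. Reduce the degree.}
By its three-term recurrence, $P$ is a multiple of the characteristic
polynomial of a real symmetric tridiagonal matrix. Also $P\ge1$ on
$(-\infty,0]$. Thus $P(\lambda)=\prod_i(1-\lambda/\lambda_i)$ with all
$\lambda_i>0$. Define
\[
\widetilde P(\lambda)=(1-\lambda/\lambda_\star)^k
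\prod_{\lambda_i\le\lambda_\star}(1-\lambda/\lambda_i),\qquad
k=\Bigl\lceil\sum_{\lambda_i>\lambda_\star}\lambda_\star/\lambda_i\Bigr\rceil.
\]
Since $1-uv\ge(1-v)^u$ for $u,v\in(0,1]$, we have $|P|\ge|\widetilde P|$ on
$[0,\lambda_\star]$. Since $\min\{1,u\}\le\log_2(1+u)$ for $u\ge0$,
\[
\deg\widetilde P\le1+\log_2P(-\lambda_\star)\le K.
\]
The error on a quadratic is a nonnegative combination of the values of $P^2$
on the spectrum. On Nesterov's instance it is therefore at least
\[
\frac{c}{U_\star K^2}\ge
\frac{c}{(T/N)^{s+\delta}N^2(\log T)^{C}}\ge c\,T^{-s-2\delta}N^{-(2-s)}.
\]
Undo the normalizations and rename $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take at most $M$ admissible schedules. For each one with $R_T>M$, choose an
instance on which its error exceeds $M$. The scaling
$f\mapsto\rho^2f(\cdot/\rho)$ preserves smoothness and multiplies distances by
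$\rho$ and errors by $\rho^2$. Scale these instances by $\rho^2=1/(2M)$, scale
the quadratic of Theorem~\ref{thm:dichotomy}(a) by $\rho^2=1/2$, and add them
on orthogonal subspaces. The sum is an instance, the iteration acts
separately on the summands, and the errors add. Every schedule with $R_T>M$
has error at least $1/2$. Every other schedule incurs half the bound of
Theorem~\ref{thm:dichotomy}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
Take $\beta=0$ and the largest $j$ with $(N+1)2^j\le T$. The Silver schedule of
length $2^j-1$ is $s$-composable in the terminology of \citet{gsw}.
In particular, on each convex $1$-smooth function it maps $x$ to a point $x'$
with
\[
\|x'-x^\star\|^2+A^2\|\nabla f(x')\|^2\le\|x-x^\star\|^2,
\qquad A=(1+\sqrt2)^j-1\ge c(T/N)^s.
\]
Its polynomial $P_1$ therefore satisfies
$|P_1(\lambda)|\le1/\max\{1,A\lambda\}$ on $[0,1]$.
Let $\mathsf T_{2N+1}$ be the Chebyshev polynomial, and put
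\[
P_2(\lambda)=(-1)^N\frac{\mathsf T_{2N+1}(y)}{(2N+1)y},
\qquad y=\frac{\sqrt{A\lambda}}2.
\]
Then $P_2(0)=1$, and $P_2$ has $N$ positive roots, whose reciprocals are at
most $A(2N+1)^2$. Run these $N$ step sizes, then $N+1$ Silver blocks, and pad
with zeros. Since $\mathsf T_{2N+1}(y)^2\le\max\{1,A\lambda\}^{2N+1}$,
\[
\lambda\,P_2(\lambda)^2P_1(\lambda)^{2N+2}\le\frac4{A(2N+1)^2}
\qquad(0\le\lambda\le1).
\]
This is the quadratic bound. On a general instance, each of the first $N$
steps multiplies the distance to $x^\star$ by at most $T^C$, and the Silver
blocks do not increase it.
\end{proof}

\section{A search that beats the Silver exponent}\label{sec:upper}
We construct a random schedule with a short seed and small expected error.
The search tries every seed. Constants in this section are absolute.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r=\lceil\log_2T\rceil$, take an integer $\ell\in[r,T^{2/5}]$, and put
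$\Delta=c(T\sqrt{r\ell})^{-1/3}$ with $c$ small. For large $T$ we have
$2\ell\Delta\le1$ and $2^{-r}\le\Delta$. Assume $x^\star=0$ and $f^\star=0$.

\proofstep{1. Define the schedule.}
Generate bits $\xi_{-\ell},\xi_{-\ell+1},\ldots$ in independent groups of
$\ell$. In each group, evaluate a uniformly random polynomial of degree less
than $2r$ over $\mathbb F_{2^r}$ at $\ell$ distinct points, and keep one
coordinate of each value. The bits are uniform and $2r$-wise independent,
and we need $O(r^2T/\ell)$ seed bits. For $0\le k\le T$, set
\[
u_k=\sum_{i=1}^r2^{-i}\xi_{k-i},\qquad
\sigma_k=1+k\Delta,\qquad \theta_k=\sigma_k+u_k\Delta.
\]
Then $|u_{k+1}-u_k|\le1/2$. Call $[\sigma_k,\sigma_{k+1}]$ cell $k$.
Starting from $x(1)=z(1)=x_0$, let
\[
\dot x=2(z-x)/\theta,\qquad g(\theta)=2\theta\nabla f(x(\theta)),
\]
where $z$ is constant except for a jump $-\Delta g(\theta_k)$ at each
$\theta_k$. Between jumps, $\theta^2(z-x)$ is constant. Hence the points
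$x(\theta_k)$ are the Heavy-Ball iterates with
\[
b_k=\theta_k^{-2}-\theta_{k+1}^{-2},\qquad
\eta_k=2\Delta\theta_k^3b_k,\qquad \beta_k=b_k/b_{k-1},\qquad \beta_0=0.
\]
Each $b_k$ integrates the decreasing function $2\theta^{-3}$ over a length
between $\Delta/2$ and $3\Delta/2$. Momentum products are thus at most $3$.

\proofstep{2. Expand the potential.}
Let $z_k$ be the value of $z$ before jump $k$, and put
$\Phi_k=\sigma_k^2f(x(\sigma_k))+\frac12\|z_k\|^2$ and
$\Psi_k^2=\Phi_k+\|x(\sigma_k)\|^2$.
Fix $k$. Let $k_0$ be the largest multiple of $\ell$ not exceeding
$\max\{0,k-r\}$, and write $\Psi=\Psi_{k_0}$.
We have $\|\nabla f\|^2\le2f$ and $\|\dot g\|\le\|g\|+4\|z-x\|$ almost
everywhere. By Gronwall's inequality, $x$, $z$, $g$ and $\dot g$ are $O(\Psi)$
for one unit of time after $\sigma_{k_0}$. Convexity gives
$\frac{d}{d\theta}(\theta^2f(x))\le\ip gz$. Adding the jump of
$\frac12\|z\|^2$ yields
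\begin{equation}\label{eq:increment}
\Phi_{k+1}-\Phi_k\le
\Bigl\langle\int_{\sigma_k}^{\sigma_{k+1}}g\,d\theta-\Delta g(\theta_k),z_k\Bigr\rangle
+\Delta^2\bigl(u_k-\tfrac12\bigr)\|g(\sigma_k)\|^2+C\Delta^3\Psi^2.
\end{equation}

\proofstep{3. Compare with the exact flow.}
If $k_0>0$, condition on the bits with index less than $k_0$. The state at
$\sigma_{k_0}$ is then fixed, and $u_k$ is still uniform on its grid.
Let $(\bar x,\bar z,\bar g)$ start from this state and obey
$\dot{\bar z}=-\bar g$ in place of the jumps. It satisfies the same
$O(\Psi)$ bounds. The difference $e=\theta(x-\bar x)$ satisfies
$\|g-\bar g\|\le2\|e\|$ and
\[
e(\theta)=\int_{\sigma_{k_0}}^\theta\chi(\theta,\theta')\bar g(\theta')\,d\theta'
-\Delta\sum_{i\ge k_0}\chi(\theta,\theta_i)g(\theta_i),
\qquad \chi(\theta,\theta')=\Bigl(\theta-\frac{\theta'^2}\theta\Bigr)_+.
\]
On our time interval, $\chi$ is at most $2$ and is $2$-Lipschitz in $\theta'$.
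The quadrature error $E_i$ of $\chi\bar g$ on cell $i$ is therefore
$O(\Delta^2\Psi)$. Gronwall's inequality gives
$\|e\|+\|z-\bar z\|=O(\Delta\Psi)$ for every seed. Thus
$\dot e=O(\Delta\Psi)$, and $e$ varies by $O(\Delta^2\Psi)$ within a cell.
For $k_0\le j\le k$ it follows that
\[
\|e(\sigma_j)\|\le\Bigl\|\sum_{k_0\le i<j}E_i\Bigr\|
+C\Delta\sum_{k_0\le i<j}\|e(\sigma_i)\|+C\Delta^2\Psi.
\]
There are at most $2\ell$ terms $E_i$, each depending only on $u_i$.
Apart from the first $r$, they have mean $O(2^{-r}\Delta^2\Psi)$, and any two
at index distance at least $r$ are independent. Their sum has expected norm
$O(\sqrt{r\ell}\,\Delta^2\Psi)$. By Gronwall's inequality, the same bound
holds for the expected maximum of $\|e\|$ on cell $k$.

\proofstep{4. Sum the increments.}
Replace $g,z_k$ by $\bar g,\bar z(\sigma_k)$ in \eqref{eq:increment}.
This changes the conditional mean by $O(\sqrt{r\ell}\,\Delta^3\Psi^2)$, and
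the first two terms then have mean $O(2^{-r}\Delta^2\Psi^2)$.
Since $x(\sigma_j)$ is a convex combination of $z_0,\ldots,z_j$, with the
weight of $z_i$ at most $C\Delta\sigma_i/\sigma_j^2$ for $i\ge1$, we have
$\mathbb E\Psi_j^2\le C\max_{i\le j}\mathbb E\Phi_i$. As $\Phi_0\le1$,
\[
\max_{k\le T}\mathbb E\Phi_k\le
1+CT\sqrt{r\ell}\,\Delta^3\max_{k\le T}\mathbb E\Phi_k.
\]
For small $c$ the maximum is at most $2$. Since
$\theta_T^2f(x_T)\le C\Psi_T^2$,
\[
\mathbb Ef(x_T)\le\frac C{(T\Delta)^2}\le C'(r\ell)^{1/3}T^{-4/3}.
\]
Take $\ell=\lfloor T^{4-3\alpha}/(C'^3r)\rfloor$, which lies in $[r,T^{2/5}]$
for large $T$. On each instance some seed has error at most $T^{-\alpha}$,
and the seed has $O(T^{3(\alpha-1)}\log^3T)$ bits.
\end{proof}

\section{Conclusion}
Although each hard chain is built for one schedule, the resulting barrier
survives any search of quasi-polynomial size. A polynomial improvement over
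the Silver rate needs a stretched-exponential number of trials, and such a
number suffices for exponents below $4/3$.

The exponent in Theorem~\ref{thm:dichotomy} is sharp, but the exponents in
Corollary~\ref{cor:trials} do not match. Part (b) of that theorem suggests
that a stronger lower bound needs a nonquadratic component shared by many
schedules. Our search also uses momenta above one; we do not prove the upper
bound for momenta in $[0,1)$. Finally, the dimension of our instance grows
with $M$, and we leave open how large it must be.

\section*{AI disclosure}
This paper was written by an AI model. Its proofs have not been checked by
a human reader or a proof assistant.

\begin{thebibliography}{99}
\bibitem[Altschuler and Parrilo(2025)]{silver}
J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Silver
Stepsize Schedule for smooth convex optimization. \emph{Math. Program.},
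213:1105--1118, 2025.
\bibitem[arXiv:2612.42935(2027)]{randgd}
On randomization in smooth convex optimization and beating the silver
exponent. arXiv:2612.42935, 2027.
\bibitem[Goujaud et~al.(2025)]{goujaud}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the
heavy-ball method. \emph{Math. Program.}, 2025.
\bibitem[Grimmer et~al.(2024)]{gsw}
B.~Grimmer, K.~Shu, and A.~L. Wang. Composing optimized stepsize schedules
for gradient descent. arXiv:2410.16249, 2024.
\bibitem[He and Zhang(2026)]{hezhang}
C.~He and S.~Zhang. Heavy-ball method under randomized schedules.
arXiv:2609.09743, 2026.
\bibitem[Jeong and Hong(2026)]{jeong}
Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent.
arXiv:2611.30100, 2026.
\bibitem[Jung et~al.(2026)]{jung}
M.~Jung, H.~Cho, and C.~Yun. Stronger lower bounds for (non-)anytime
acceleration of gradient descent. arXiv:2609.04032, 2026.
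\bibitem[Lessard et~al.(2016)]{lessard}
L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization
algorithms via integral quadratic constraints. \emph{SIAM J. Optim.},
26:57--95, 2016.
\bibitem[Ma and Chen(2026)]{machen}
J.~Ma and Y.~Chen. A lower bound for stepsize-based acceleration of gradient
descent. arXiv:2608.10418, 2026.
\bibitem[Ma and Zhang(2026)]{mazhang}
J.~Ma and J.~Zhang. A lower bound for the Heavy-Ball method on smooth convex
functions. arXiv:2609.08656, 2026.
\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Polyak(1964)]{polyak}
B.~T. Polyak. Some methods of speeding up the convergence of iteration
methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.
\bibitem[Ye and Liu(2026)]{yeliu}
Y.~Ye and K.~Liu. Silver rate is (almost) optimal for gradient descent.
arXiv:2609.09152, 2026.
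\end{thebibliography}

\appendix
\section{The selection inequality}\label{app:select}
Step 2 follows \citet{jung} and \citet[Appendix~B]{mazhang}, who treat
$\kappa=2$. \citet{yeliu} use the same argument near $\kappa=1$.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
\proofstep{1. Prove a scalar inequality.}
We claim that
\begin{equation}\label{eq:scalar}
x+y+\kappa xy\le1\qquad\text{for }x=u^\mu,\quad y=(1-u)^\mu,\quad 0\le u\le1.
\end{equation}
For $\kappa=1$, put $\nu=1/s$. It suffices to show
$F(x)=x^\nu+\bigl(\frac{1-x}{1+x}\bigr)^\nu\ge1$ on $[0,1]$.
The derivative $F'$ has the sign of
\[
\psi(x)=(1-\nu)\log\frac{1-x}x+(1+\nu)\log(1+x)-\log2.
\]
The equation $\psi'=0$ is quadratic, so $\psi$ has at most three zeros with
multiplicity. We have $F=1$ at $0$, $\sqrt2-1$ and $1$, and
$\psi(\sqrt2-1)=0$. Rolle's theorem supplies the other two zeros. Since
$\psi(0+)=+\infty$, the signs of $F'$ are $+,-,+,-$, and $F\ge1$.
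The case $\kappa>1$ follows from
$u^s-u^\mu\ge(\kappa-1)u^\mu\log(1/u)\ge(\kappa-1)xy$.

\proofstep{2. Reduce to one selected entry.}
Write $J_S$ for the ratio in the lemma and $J=\min_SJ_S$. We induct on $L$,
the case $L=0$ being trivial. Selecting $i$ and applying induction on both
sides gives $J\le C(g)/h_i$. So, for fixed gaps, the continuous function $J$
attains its maximum over $h\ge0$. If a maximizing weight is zero, merge its
two gaps and use induction. Assume now that all weights are positive.

Selecting an entry $h$ that splits a run into sums $x,y$ multiplies $J_S$ by
$\kappa xy/(h(x+y+h))$, which increases strictly in $x$ and $y$. Therefore
$J_{S\cap S'}J_{S\cup S'}\le J_SJ_{S'}$, strictly if $S,S'$ are disjoint and
nonempty. Call $S$ tight if $J_S=J$. It follows that two nonempty tight sets
have a nonempty tight intersection. Some nonempty set is tight, since
otherwise increasing a weight would increase $J$. Let $S_\star$ be the least
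such set. The empty set is tight, since otherwise decreasing a weight in
$S_\star$ would increase $J$. If $S_\star$ had two elements, a small
perturbation raising the sum of their weights and lowering their product
would increase every tight ratio. Thus $S_\star=\{i\}$.

Let $x,y$ be the sums on the two sides of $i$. Then
$J=x+y+h_i=\kappa xy/h_i$, so $J^2=(x+y)J+\kappa xy$. Since $\{i\}$ is tight,
$x$ and $y$ are the minima for the two sublists. Normalize
$\sum_jg_j^{1/\mu}=1$. Induction gives $x^{1/\mu}+y^{1/\mu}\le1$, and
\eqref{eq:scalar} gives $J\le1$. The last claim of the lemma is H\"older's
inequality, as $s+3<5$.
\end{proof}

\section{The amplifier}\label{app:amp}
We prove Lemma~\ref{lem:amp}. Rescale drifts and kicks inversely so that
$1\le b_u\le8$ on the interval. The kicks after one gate and through the next
then sum to at least $1/8$. We view drift $u$ as continuous motion at rate
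$p_{u+1}$ for a duration $b_u$.

\subsection{A planar motion that gains speed}
Write a planar position as $\mathbf y+\mathbf g$, where $\mathbf g$ is the
gradient to be used at a query. Let $\mathbf g=\|\mathbf g\|\mathbf n$ with
$\mathbf n=(\cos\theta,\sin\theta)$, and put
$\mathbf n^\perp=(-\sin\theta,\cos\theta)$. Call $\|\mathbf g\|$ the depth.
We use two kinds of motion:
\[
\text{slide: }\ \dot{\mathbf g}=\ip p{\mathbf n}\mathbf n,\quad
\dot{\mathbf y}=\ip p{\mathbf n^\perp}\mathbf n^\perp;
\qquad\text{pivot: }\ \dot{\mathbf g}=p,\quad\dot{\mathbf y}=0.
\]
Start at a query $\tau$ with $\mathbf g=0$, $\theta=0$ and
$p=\mathbf n+\mathbf n^\perp$, and proceed in three stages.
\begin{enumerate}
\item Slide until a kick, at update $u_1$, makes $\ip p{\mathbf n}\le0$.
Let $D=D(\tau)$ be the depth at $u_1$.
\item While $\|p\|<4$, pivot if $\ip p{\mathbf n}<0$ and slide if
$\ip p{\mathbf n}=0$.
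\item Once $\|p\|\ge4$, slide until the depth is zero.
\end{enumerate}
Before and after these stages the motion is free: $\mathbf g=0$ and
$\dot{\mathbf y}=p$. We show that, from any given query, a start can be chosen
so that all stages end within $O(\log T)$ gates.

At the queries after $\tau$ in stage 1, the depth is at least one.
The stage therefore ends by the time its kicks sum to one, and
$1\le D(\tau)\le8T$. Let $t'$ be the first update that makes
$\ip p{\mathbf n}\le1/2$. Then $t'-\tau\le2D(\tau)$ and
$\sum_{\tau<u\le t'}a_u\ge1/(2D(\tau))$. Thus the \emph{window} $(\tau,t']$ has
average kick at least $1/(4D(\tau)^2)$.

Choose $\tau$ so that $D(w)\le2D(\tau)$ for all starts $w$ within the next
$2^{20}$ gates. To find it, move to a violating $w$ whenever one exists.
This happens at most $\log_2(8T)$ times. Consecutive windows beginning at
$u_1$ then cover an interval of $O(1)$ gates whose kicks have sum greater
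than $2^{16}$ and average at least $1/(16D^2)$.

In stage 2, kicks and both motions conserve $\det(\mathbf g,p)=D$, so the
depth is at least $D/4$. Moreover, $\mathbf g_{u+1}$ is the shortest vector on
the segment from $\mathbf g_u$ to $\mathbf g_u+b_up_{u+1}$, and
$\ip{\mathbf g_u}{p_{u+1}}\le-a_u\|\mathbf g_u\|^2$ for $u>u_1$. Hence
\[
\|\mathbf g_{u+1}\|^2\le\|\mathbf g_u+2^{-12}p_{u+1}\|^2
\le\|\mathbf g_u\|^2-2^{-15}a_uD^2+2^{-20}.
\]
If stage 2 lasted through all the windows, summation would give
$D^2\ge2^{-16}D^2\sum_ua_u$, a contradiction. In stage 3 the depth does not
increase. Once the later kicks sum to one, we have
$\ip p{\mathbf n}\le-\|\mathbf g\|$, and the next drift ends the stage.

The final value $S\ge4$ of $\|p\|$ is its maximum over the motion.
Throughout, $\ip p{\mathbf n^\perp}>0$, and $\theta$ is continuous and
nondecreasing.

\subsection{Unwinding into a convex wall}
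The curve $\mathbf y$ may wind many times, so we lift it to more dimensions.
Let $\mathbf e_j$ be the planar unit vector at angle $j\pi/2$. Axes $j$ and
$j+1$ are \emph{active} when $j\pi/2\le\theta<(j+1)\pi/2$. At the instant when
axis $j+2$ replaces axis $j$, we have $\ip{\mathbf g}{\mathbf e_j}=0$ and
\[
v_j:=\ip p{\mathbf e_{j+2}}=-\ip p{\mathbf e_j}\in(0,S].
\]
Give axis $j$ its own plane with orthonormal basis $(o_j,n_j)$.
Even and odd planes lie in orthogonal spaces. Plane $j+2$ is spanned by
$w_j=So_j-v_jn_j$ and a fresh direction, and its basis is chosen so that
$w_j=So_{j+2}+v_jn_{j+2}$. Summing over the two active axes, define
\[
\mathbf G=\sum_j\ip{\mathbf g}{\mathbf e_j}n_j,\qquad
\mathbf P=\sum_j\bigl(So_j+\ip p{\mathbf e_j}n_j\bigr),\qquad
\dot{\mathbf Y}=\sum_j\bigl(So_j+\ip{\dot{\mathbf y}}{\mathbf e_j}n_j\bigr).
\]
Neither $\mathbf G$ nor $\mathbf P$ jumps at a replacement. Thus
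$\mathbf X=\mathbf Y+\mathbf G$ moves at rate $\mathbf P$, and kick $u$ changes
$\mathbf P$ by $-a_u\mathbf G$. Over the motion, $\|\mathbf P\|^2$ grows from
$2S^2+2$ to $3S^2$, a factor greater than $1.4$. We claim:
\begin{enumerate}
\item[(i)] any two values of $\mathbf P$ or $\dot{\mathbf Y}$ have nonnegative
inner product;
\item[(ii)] a value of $\mathbf G$ has nonnegative inner product with earlier
values of $\dot{\mathbf Y}$, and nonpositive inner product with later ones.
\end{enumerate}
For $|\xi|\le S$, the vector $So_j+\xi n_j$ has nonnegative inner product with
all vectors of the same form, including $w_j$ and $w_{j-2}$. Take $v$ in
plane $i$ and $v'$ in a later plane $j$ of the same parity. Successive
projection shows that $\ip v{v'}$ is a nonnegative multiple of
$\ip v{w_i}\ip{w_{j-2}}{v'}$. This proves (i).

Since $\ip{n_j}{w_j}<0<\ip{n_j}{w_{j-2}}$, it also shows that
$\ip{n_j}{\dot{\mathbf Y}}$ is nonnegative before axis $j$ is active and
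nonpositive afterwards. In the plane, $\dot{\mathbf y}$ is a nonnegative
multiple of $\mathbf n^\perp$, plus a positive multiple of $\mathbf n$ in the
initial free motion and a nonpositive one in the final free motion.
If the two instants in (ii) have the same active axes, their angles differ
by less than $\pi/2$, and (ii) follows directly. Otherwise write $\mathbf G$
as a nonnegative combination of its two vectors $n_j$. At a later instant,
each of these axes is retired or is the lower active axis, and then
$\ip{n_j}{\dot{\mathbf Y}}\le0$. At an earlier instant, each is not yet active
or is the upper active axis, and the sign is reversed, unless $\mathbf G=0$.
This proves (ii).

\subsection{Repetition and realization}
Begin after the given launch and repeat this construction $O(\log T)$ times.
Each time, scale and rotate it so that its initial $\mathbf P$ equals the
incoming one and all orthogonal directions are fresh. For an old vector $v$
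and a new vector $v'$, we then have
$\ip v{v'}=\ip v{\mathbf P}\ip{\mathbf P}{v'}/\|\mathbf P\|^2$. This
$\mathbf P$ is a value of $\dot{\mathbf Y}$ for both parts, so (i) and (ii)
hold for the whole motion.

Let $\mathcal C$ be the closed convex hull of the curve $\mathbf Y$, with its
incoming and outgoing rays extended to infinity. Integrating (ii) shows that
$\mathbf Y$ is the projection of $\mathbf X$ onto $\mathcal C$ at every instant.
Hence the convex $1$-smooth function
$\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ has gradient $\mathbf G$ at
$\mathbf X$ and vanishes on both rays. By (i), the old frontier keeps
increasing, so the old objective exerts no force on it.

Also by (i), the coordinate along the outgoing ray is nondecreasing over the
whole motion, including the incoming ray. Apply the straight link to this
coordinate between the next two gates. The link keeps the motion on the
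outgoing ray and loses a factor of at most $20T^2$ in velocity. The wall and
the link together form one extension. With enough repetitions, the gain is
at least $T^{C_0+1}$, and $O(\log^2T)$ gates are used. \qed

\section{The bent link}\label{app:bent}
\begin{proof}[Proof of Lemma~\ref{lem:bent}]
\proofstep{1. Fix the forces.}
Choose a small $\theta>0$ with $\cos^5\theta\ge1/(1+\delta)$. In coordinates
$(x,y,z)$, take the orthonormal vectors
\[
\mathbf f_1=(-\cos\theta,0,\sin\theta),\qquad
\mathbf f_2=(-\sin^2\theta,\cos\theta,-\sin\theta\cos\theta).
\]
For an integer $K$ and $\varphi=(\pi/2-\theta)/K$, put
\[
F_k=(\cos\varphi)^{2k}\bigl(\cos(k\varphi)\mathbf f_1+\sin(k\varphi)\mathbf f_2\bigr)
\quad(0\le k\le K),\qquad d_k=F_{k-1}-F_k.
\]
Then $\ip{d_k}{F_j}>0$ for $j\le k$. Let $c_1$ be the least of these numbers.
For large $K$ we also have $(\cos\varphi)^{2K}\ge\cos\theta$ and
$\ip{d_k}{\mathbf f_2}<0$. The latter holds because
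\[
\frac{\sin((k-1)\varphi)}{\sin(k\varphi)}
\le\cos\varphi-\sin\varphi\tan\theta<\cos^2\varphi.
\]
The $y$-components of all $F_k$ are nonnegative, and that of $F_K$ is at least
$\cos^3\theta\ge1/2$. Let $\omega>0$ be sufficiently small in terms of
$\theta$ and $K$, and set $\eps=\min\{\omega,c_1\}/8$.

\proofstep{2. Remove the cases handled by straight links.}
Write $W=W(\tau,t)$ and $G=G(\tau,t)\ge m_\tau$. If $W\le\Lambda G/8$,
Lemma~\ref{lem:straight} suffices. So assume $W>\Lambda G/8$.
If an intermediate gate $u$ has $h_u\ge8U$ for some cost $U$ of $(u,t)$, then
a straight link to $u$ gives the cost $8WU/h_u\le W$. Assume that there is no
such gate.

For gates $w\in(\tau,t]$, put $E(w)=G+\sum_{w\le u<t}h_u$.
Suppose that $w'>\tau$ lies $j$ gates before $w$. For each gate $u\in[w',w)$,
apply Lemma~\ref{lem:select} with $\kappa=4$ to the gates in $(u,w)$, merging
everything from $w$ on into the last gap. This gives the cost $4j^4E(w)$ of
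$(u,t)$, so $h_u<32j^4E(w)$. Therefore
\begin{equation}\label{eq:growth}
E(w')\le34j^5E(w).
\end{equation}

\proofstep{3. Choose the switching times.}
By Proposition~\ref{prop:segments}, there is $L=O(\log^3T)$ such that
$\zeta_{u,w}\ge1-\omega/2$ whenever $[u,w]$ contains more than $L$ gates.
Set $t_{K+1}=t$ and define $t_K>\cdots>t_0>t_{-1}$ as follows.
From $t_{k+1}$, go back $L$ gates to $w'$. Continue to the first gate $w''$
with $E(w'')\ge(1+4/c_1)E(w')$, and let $t_k$ be the gate before $w''$.

By \eqref{eq:growth}, every gate visited has $E\le(CL^5)^{K+2}G$.
Take $\Lambda=16(CL^5)^{K+2}/\omega$, so this is less than $\omega W/2$.
The first gate after $\tau$ has $E\ge W$, so the procedure never reaches it.
The updates in $[w'',w')$ give the first inequality below, and those before
$t_{-1}$ give the second:
\begin{equation}\label{eq:switch}
\sum_{t_k<w\le t_{k+1}}h_w\zeta_{w,t_{k+1}}\ge\frac2{c_1}E(t_{k+1}),
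\qquad
\sum_{\tau<w<t_0}h_w\zeta_{w,t_0}\ge(1-\omega)W.
\end{equation}

\proofstep{4. Separate the phases by hyperplanes.}
In the units of Lemma~\ref{lem:round}, choose $\Gamma$ so that
$m_\tau Q=(1+\omega)W/\cos\theta$. Then $Q\ge1$.
Prescribe $F_0$ on $(\tau,t_1]$ and $F_k$ on $(t_k,t_{k+1}]$ for
$1\le k\le K$. Let $X_u$ be the resulting queries and put
$\ell_k(u)=\ip{d_k}{X_u}$.

By \eqref{eq:motion} and \eqref{eq:switch}, $\zeta_{\tau,t_0}\ge1-\omega$, and
the projection of $X_{t_0}/W$ onto the span of $\mathbf f_1,\mathbf f_2$ is
$-(\sin^2\theta/\cos\theta)\mathbf f_2+O(\omega)$.
Hence $\ell_k(t_0)>0=\ell_k(\tau)$ for small $\omega$. The ratio
$(\ell_k(u+1)-\ell_k(u))/b_u$ increases for $\tau\le u\le t_{k+1}$, so it is
positive from $t_0$ through $t_{k+1}$. It follows that
\[
\ell_k(u)\le\ell_k(t_k)\quad(\tau\le u\le t_k),\qquad
\ell_k(t_k+1)-\ell_k(t_k)\ge c_1V(t_0,t_k)\ge c_1.
\]
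Moreover, $\ell_k(u)\ge\ell_k(t_k+1)$ for $t_k<u\le t$. This is clear through
$t_{k+1}$. After that, the forces of phase $k$ have added at least
$2E(t_{k+1})$ by \eqref{eq:switch}, and later forces subtract at most that
much, since $\|d_k\|\le2$.

\proofstep{5. Define the link.}
Let $\Phi=\Psi_+$, where
\[
\Psi(X)=-\ip{\mathbf f_1}X-2\eps Q
+\sum_{k=1}^K\bigl(\ip{d_k}X-\ell_k(t_k)-c_1/2\bigr)_+.
\]
Near a query of phase $k$, exactly the first $k$ hinges are active, so
$\nabla\Psi=-F_k$. Every gradient of $\Psi$ is a combination of $\mathbf f_1$
and $\mathbf f_2$ with coefficients in $[-1,0]$. Thus $\Psi$ is $2$-Lipschitz,
nondecreasing in $x$, and nonincreasing in $y$.

The point $(\eps Q,0,0)$ lies between $X_\tau$ and $X_{\tau+1}$, where all
hinges vanish. So $\Psi\le-\eps$ there and on the ray behind it.
At the queries in $(\tau,t]$, equation \eqref{eq:motion} shows that both $x$
and $-\ip{\mathbf f_1}X$ are at least $\omega W\zeta_{\tau,u}\ge\omega Q/2$.
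In particular, $x\ge\eps Q$ and $\Psi\ge\omega Q/4$ there.
Lemma~\ref{lem:round} now gives a launch at $t$ with velocity at least
$\Gamma\cos^3\theta\,V(t_K,t)\ge\Gamma\cos^3\theta\,\bar\eta_t$.
The corresponding cost is $(1+\omega)W/\cos^4\theta\le(1+\delta)W$.
\end{proof}

\end{document}
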